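# Exact Exponents for Almost Sure Convergence of Bounded Flexible AdaGrad Runs on Tame Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Flexible AdaGrad uses the stepsize $a(b+\sum_i\|g_i\|^\gamma)^{-1/2-\epsilon}$, with $0<\gamma\le2$ and $0\le\epsilon\le\frac12$. We determine the exponents for which its bounded runs converge almost surely to a single point on every tame loss, given bounded unbiased stochastic gradients. Tame losses may be nonconvex and nonsmooth, and they include all locally Lipschitz semialgebraic functions. Under finite-sum sampling, convergence is guaranteed **if and only if** $\gamma\le4\epsilon/(1+2\epsilon)$. Under arbitrary bounded unbiased oracles, it is guaranteed **if and only if** $\epsilon=\frac12$ and $\gamma\le1$. Thus the classical power $\gamma=2$ fails for every $\epsilon$, while under finite-sum sampling every $\epsilon>0$ works with a small enough $\gamma$. The counterexamples use a semialgebraic loss with Lipschitz gradient. In the finite-sum counterexample, the two summands are only Lipschitz.

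## 1 Introduction

A training run returns its last iterate, so a basic question about a stochastic method is whether that iterate settles. Anonymous (n.d.) studied this question for a version of AdaGrad (Duchi et al., 2011) in which past gradient norms are raised to a tunable power $\gamma$:

$$x_{t+1}=x_t-\eta_tg_t,\qquad S_t=b+\sum_{i=1}^t\|g_i\|^\gamma, \tag{FlexAdaGrad-Norm}$$

$$\eta_t=aS_{t-1}^{-\alpha}\ \ \text{(Type I)}\qquad\text{or}\qquad\eta_t=aS_t^{-\alpha}\ \ \text{(Type II)}.$$

Throughout, $a,b>0$, $\gamma\in(0,2]$ and $\alpha=\frac12+\epsilon$ with $\epsilon\in[0,\frac12]$.

### 1.1 Motivation

That work leaves two issues open.

- **Issue 1: convergence to a point.** Its nonconvex results concern the gradient norm of a smooth loss. They allow the parameters to move forever along a set of critical points.
- **Issue 2: the role of $\gamma$.** In its neural network experiments, $\gamma=0.1$ and $\gamma=1$ are more stable than $\gamma=2$. Its nonconvex guarantees are the same for every $\gamma$.

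Without convexity, some structure is needed, since even gradient flow can fail to converge on a $C^\infty$ function (see Absil et al., 2005). The standard structure is tameness, which neural network losses have. We therefore ask:

*For which $(\gamma,\epsilon)$ does almost every bounded run of (FlexAdaGrad-Norm) converge, on every tame loss?*

### 1.2 Our Contributions

**Theorem 1.1.** *Fix $a,b,\gamma,\epsilon$ and either type of stepsize. Call a class of bounded unbiased oracles safe if, for every tame loss and every oracle in the class, almost every bounded run converges to a critical point.*

1. *Finite-sum sampling is safe if and only if $\displaystyle\gamma\le\frac{4\epsilon}{1+2\epsilon}$.*
2. *The class of all bounded unbiased oracles is safe if and only if $\epsilon=\frac12$ and $\gamma\le1$.*

The terms are defined in Section 2. Tameness is required of the loss and not of its summands.

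The theorem gives a mathematical reason to lower $\gamma$. With finite-sum sampling, $\gamma=0.1$ is safe as soon as $\epsilon\ge1/38$, and no $\gamma>1$ is ever safe. It also shows that square summability does not decide convergence, because $\sum_t\eta_t^2\|g_t\|^2<\infty$ for every $\gamma$ once $\epsilon>0$.

| Work | Loss | Oracle | Stepsize | Convergence of bounded runs |
|---|---|---|---|---|
| Dereich & Kassing (2021) | smooth, Łojasiewicz | stochastic | $t^{-\alpha}$ | if $\frac23<\alpha\le1$ |
| Lai & Song (2025) | tame | exact | of order $1/t$ | yes |
| This paper | tame | bounded, finite-sum | Type I, II | **iff** $\alpha(2-\gamma)\ge1$ |
| This paper | tame | bounded | Type I, II | **iff** $\alpha=1$, $\gamma\le1$ |

Table 1: Convergence to a single point without convexity. All stochastic oracles are unbiased.

### 1.3 Related Works

**AdaGrad.** Li & Orabona (2019) introduced $\epsilon$ and proved that gradients vanish almost surely. Besançon & Le (2026) study convergence of the iterates on deterministic convex problems and ask about stochastic and tame settings. Ou & Wang (2026) use noise pulses to rule out uniform expected last-iterate rates on convex problems. Their example still converges. Ours also uses intermittent noise, and it does not converge.

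**Convergence on tame losses.** Tadić (2015) and Dereich & Kassing (2021) treat smooth SGD with prescribed steps. For nonsmooth tame losses, Davis et al. (2020) show that limit points are critical. Lai & Song (2025) prove convergence of the deterministic subgradient method with steps of order $1/t$, and Chzhen & Schechtman (2026) give another proof. Kong (2026) gives a mini-batch counterexample under the weak stepsize condition $o(1/\log t)$. These results do not cover AdaGrad, whose stepsize can remain almost constant for arbitrarily long periods.

**Techniques.** Lipschitz stratifications are due to Mostowski (1985), and Lai & Song applied them to subgradient sequences. Parts (b) and (c) of Lemma A.3 are versions of results of Parusiński (1988, 1994). We combine them with Whitney's extension theorem to obtain tangent fields that are gradients, and so can serve as test functions. The counterexample borrows the idea of a flashing ratchet from statistical physics (Reimann, 2002).

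## 2 Preliminary

**Notation.** We write $\partial f$ for the Clarke subdifferential and call $x$ critical if $0\in\partial f(x)$. An inequality involving $\langle w,\partial f(x)\rangle$ is meant for every element of $\partial f(x)$. Conditional expectation given the history before $g_t$ is drawn is $\mathbb E_t$, and $v_t=\mathbb E_tg_t$.

### 2.1 Problem set up

**Assumption 2.1 (tame loss).** *The function $f:\mathbb R^d\to\mathbb R$ is locally Lipschitz. Its restriction to every closed ball is definable in a fixed polynomially bounded o-minimal structure.*

Examples are locally Lipschitz semialgebraic functions, real-analytic functions, and compositions of analytic maps with finite maxima.

**Assumption 2.2 (bounded unbiased oracle).** *For some $Q$ and all $t$, $\|g_t\|\le Q$ and $v_t\in\partial f(x_t)$.*

By *finite-sum sampling* we mean that, given the past, $g_t$ is uniformly distributed on a list of $N_0$ vectors, with $N_0$ fixed. Typically these are the gradients of the summands of $f$, or of its mini-batches.

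The next condition says how much $S_t$ must grow when the mean gradient is nonzero.

**Assumption 2.3.** *For some $q,K>0$ and all $t$, $\|v_t\|^q\le K\,\mathbb E_t\|g_t\|^\gamma$.*

**Remark 2.4.** Under Assumption 2.2, this condition holds in three basic cases.

- Finite-sum sampling satisfies it with $q=\gamma$ and $K=N_0$, because $\|v_t\|$ is at most the largest norm in the list.
- If $\gamma\le1$, every oracle satisfies it with $q=1$ and $K=Q^{1-\gamma}$.
- If $\mathbb E_t\|g_t\|^\gamma$ is bounded below by a positive constant, it holds for every $q>0$.

## 3 Main Results

All results hold for both types of stepsize. Appendix A contains the geometric lemmas, and Appendix B contains the proofs.

### 3.1 Summability of the Excess Loss

The key step shows that the loss is monotone up to an error of almost the size of one step. It holds for all $\gamma$ and $\epsilon$.

**Proposition 3.1.** *Suppose Assumptions 2.1 and 2.2 hold. Almost surely on the event that $(x_t)$ is bounded and $\eta_t\to0$, the following hold for every $\delta\in(0,1)$.*

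*(a) For all large $s$ and all $t>s$, $f(x_t)\le f(x_s)+\eta_s^{1-\delta}$. In particular, $f(x_t)$ has a limit $f_\infty$.*

*(b) With $c_t=f(x_t)-f_\infty$,*
$$\sum_t\eta_t|c_t|\,\mathbf 1\{|c_t|>\eta_t^{1-\delta}\}<\infty .$$

*(c) The last iterate satisfies $|c_t|\le2\eta_{\lceil t/2\rceil}^{1-\delta}+o(t^{-(1/2-\epsilon)})$.*

### 3.2 Convergence of the Last Iterate

**Theorem 3.2.** *Suppose Assumptions 2.1–2.3 hold and $\alpha(2-q)\ge1$. Almost surely on the event that $(x_t)$ is bounded, $x_t$ converges to a critical point of $f$.*

The exponent arises as follows. Tameness bounds the drift along the limiting level set by about $\eta_t|c_t|$ per step. By Proposition 3.1 and the Łojasiewicz inequality, we can treat $|c_t|$ as being at most about $\min(\eta_t,\|v_t\|)$. The total drift is then about $\sum_t\eta_t^{2-q}\|v_t\|^q$, which is controlled by $\int S^{-\alpha(2-q)}\,dS$. The Łojasiewicz exponent supplies a small gain that covers the case of equality.

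### 3.3 Non-convergence for All Other Exponents

**Theorem 3.3.** *Fix $a,b>0$. In each case below there are a compactly supported semialgebraic $f:\mathbb R^7\to\mathbb R$ with Lipschitz gradient, an initial point, and an oracle satisfying Assumption 2.2, such that almost surely $(x_t)$ is bounded and does not converge.*

*(a) $\alpha(2-\gamma)<1$. Here $g_t=\nabla(f\pm\varphi)(x_t)$ with independent fair signs, where $\varphi$ is Lipschitz and is smooth near every reachable point.*

*(b) $\gamma\le1$ and $\alpha<1$. Here the oracle may depend on the past.*

Theorem 1.1 follows. The inequality $\alpha(2-\gamma)\ge1$ is equivalent to $\gamma\le4\epsilon/(1+2\epsilon)$, so part 1 is Theorem 3.2 with $q=\gamma$ together with Theorem 3.3(a). For part 2, sufficiency is Theorem 3.2 with $q=1$. Necessity is Theorem 3.3(a) when $\gamma>1$ and Theorem 3.3(b) otherwise.

## 4 Conclusion and Future Direction

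**Conclusion.** The power applied to past gradient norms determines whether bounded AdaGrad runs must settle on tame losses. If it is too large, long periods of small gradients move the parameters while adding too little to $S_t$. Theorem 1.1 locates the transition exactly, including the boundary.

**Future direction.** We assume boundedness and do not prove it. Our counterexample has a loss that is not analytic and summands that are not tame, so those narrower classes may allow more exponents. The diagonal method is also open.

## References

P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

Anonymous. AdaGrad converges in a robust sense: almost sure last-iterate rates under any stopping time. Manuscript under review, n.d.

M. Besançon, T. Q. Le. On the iterate convergence of AdaGrad for generalized smooth convex optimization. arXiv:2608.00482, 2026.

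J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 2007.

E. Chzhen, S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.

D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 2020.

S. Dereich, S. Kassing. Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385, 2021.

J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

G. Glaeser. Étude de quelques algèbres tayloriennes. *J. Analyse Math.*, 1958.

I. Halupczok, Y. Yin. Lipschitz stratifications in power-bounded o-minimal fields. arXiv:1509.02376, 2016.

W. Kong. A mini-batch counterexample to last-iterate convergence in definable optimization. arXiv:2608.19074, 2026.

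K. Kurdyka, A. Parusiński. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.* 43, 2006.

L. Lai, M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.

X. Li, F. Orabona. On the convergence of stochastic gradient descent with adaptive stepsizes. *AISTATS*, 2019.

T. Mostowski. Lipschitz equisingularity. *Dissertationes Math.* 243, 1985.

W. Ou, X. Wang. Revisiting AdaGrad in stochastic convex optimization: last iterates, high probability, and lower bounds. arXiv:2609.32729, 2026.

A. Parusiński. Lipschitz properties of semi-analytic sets. *Ann. Inst. Fourier*, 1988.

A. Parusiński. Lipschitz stratification of subanalytic sets. *Ann. Sci. École Norm. Sup.*, 1994.

P. Reimann. Brownian motors: noisy transport far from equilibrium. *Phys. Rep.*, 2002.

V. B. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.*, 2015.

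## A Technical Lemmas

For the positive results it suffices to treat runs that stay in the ball of a fixed integer radius $R$. We replace $f$ by the McShane extension of its restriction to the ball of radius $R+1$. Thus $f$ is globally Lipschitz and definable. Constants $C$ may change from line to line.

### A.1 Cited results

**Lemma A.1 (Bolte et al., 2007).** *The function $f$ has finitely many critical values. For every $c\in\mathbb R$ there are $\theta\in(0,1)$ and $C$ such that $|f(x)-c|^\theta\le C\|\zeta\|$ whenever $\|x\|\le R$, $|f(x)-c|\le1/C$ and $\zeta\in\partial f(x)$.*

Let $\xi$ range over a definable family of 1-Lipschitz functions on $\mathbb R^k$. Identify $\mathbb R^k$ with $\mathbb R^k\times\{0\}$ and put
$$X=\mathbb R^k\ \cup\ \operatorname{graph}\xi\ \cup\ \{(0,|\xi(0)|+1)\}\subset\mathbb R^{k+1}.$$
The isolated point ensures that $X^0$ below is nonempty. The distance to the empty set is $\infty$.

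**Lemma A.2 (Halupczok & Yin, 2016, Theorem 1.3.5; Kurdyka & Parusiński, 2006, for (iii)).** *There are closed sets $\emptyset=X^{-1}\subset X^0\subset\dots\subset X^k=X$, depending definably on $\xi$, and constants $C,N$ independent of $\xi$, with the following properties.*

*(i) Each $M^j=X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold. For $p\in M^j$, let $P_p$ be the orthogonal projection onto its tangent space, $P_p^\perp=I-P_p$, and $d(p)=\operatorname{dist}(p,X^{j-1})$.*

*(ii) Let $p\in M^j$ with $j\ge1$, and put $d_i=\operatorname{dist}(p,X^i)$. Let $j_0=j$, and let $j_1>\dots>j_n=0$ list the indices $0\le i<j$ with $d_{i-1}\ge8d_i$. Let $p_l$ be a point of $X^{j_l}$ nearest to $p$. Then*
$$\|P_p^\perp P_{p_1}\cdots P_{p_l}\|\le C\|p-p_1\|/d_{j_l-1}\qquad(1\le l<n),$$
$$\|(P_p-P_{p'})P_{p_1}\cdots P_{p_l}\|\le C\|p-p'\|/d_{j_l-1}\qquad(0\le l<n),$$
*where $p'$ is any point of $M^j$ with $\|p-p'\|\le d(p)/4$.*

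*(iii) $X$ is partitioned into pieces $A_1,\dots,A_N$, possibly empty and depending definably on $\xi$. We have $A_i\subset M^{j(i)}$, where $j(i)$ is nondecreasing and independent of $\xi$. Any two points $p,p'$ of a piece are joined within it by an arc of length at most $C\|p-p'\|$.*

We also use the following case of the Whitney–Glaeser theorem (Glaeser, 1958). Let $\nu$ be an $L$-Lipschitz vector field on a subset $Y$ of a Euclidean space, with $|\langle\nu(p),p'-p\rangle|\le L\|p'-p\|^2$ for $p,p'\in Y$. Then some function on the whole space has a $CL$-Lipschitz gradient, vanishes on $Y$, and has gradient $\nu$ on $Y$. Here $C$ depends only on the dimension.

### A.2 Test functions

A field $V$ is *tangent* on a subset of $X$ if $P_p^\perp V(p)=0$ there.

**Lemma A.3.** *Let $V$ be an $L$-Lipschitz field on $\mathbb R^{k+1}$.*

*(a) If $p,p'$ lie in one piece, then $\|P_p^\perp(p'-p)\|\le C\|p'-p\|^2/d(p)$.*

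*(b) If $V$ is tangent on $X^{j-1}$, then $p\mapsto P_p^\perp V(p)$ is $CL$-Lipschitz on $X^j$.*

*(c) If $V$ is tangent on $X$ and $v(x)$ is the $\mathbb R^k$-component of $V(x,0)$, then $|\langle v(x),\partial\xi(x)\rangle|\le2L|\xi(x)|$.*

*Proof.* (a) Pieces in $M^0$ have at most one point. For $j\ge1$, the case $l=0$ of (ii) gives $\|P_p-P_{p'}\|\le C\|p-p'\|/d(p)$ on $M^j$. This bound is trivial when $\|p-p'\|>d(p)/4$. Integrate it along the arc from (iii).

(b) The case $j=0$ is trivial. Otherwise take $p\in M^j$ and the points of (ii). Since $V(p_n)=0$ and $V(p_l)=P_{p_l}V(p_l)$,
$$V(p_1)=\sum_{l=1}^{n-1}P_{p_1}\cdots P_{p_l}\big(V(p_l)-V(p_{l+1})\big).$$
The choice of indices gives $\|p_l-p_{l+1}\|\le Cd_{j_l-1}$ and $\|p-p_1\|\le Cd(p)$. The first inequality of (ii) therefore yields $\|P_p^\perp V(p)\|\le CLd(p)$. This proves the claim for $p'\in X^j$ with $\|p-p'\|>d(p)/4$. For closer $p'$, the second inequality yields $\|(P_p-P_{p'})V(p)\|\le CL\|p-p'\|$, which suffices.

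(c) For almost every $x$ with $\xi(x)\ne0$, the function $\xi$ is differentiable at $x$ and both $(x,0)$ and $(x,\xi(x))$ lie in $M^k$. Then $V(x,0)=(v,0)$ and $V(x,\xi(x))=(v',\langle v',\nabla\xi\rangle)$ for some $v'$. Both $\|v-v'\|$ and $|\langle v',\nabla\xi\rangle|$ are at most $L|\xi(x)|$, which gives the bound at $x$. Also $\nabla\xi=0$ almost everywhere on $\{\xi=0\}$. Finally, $\partial\xi$ is the convex hull of the limits of gradients taken outside any null set. ∎

**Lemma A.4.** *For every $L$-Lipschitz field $w$ on $\mathbb R^k$ there is a function $\chi$ with $CL$-Lipschitz gradient such that $\chi$ and $\nabla\chi$ vanish wherever $w$ does, and*
$$|\langle w+\nabla\chi,\partial\xi\rangle|\le CL|\xi|.$$

*Proof.* Let $V_0(x,s)=(w(x),0)$ and $F=\{V_0=0\}$. Suppose that $V_{i-1}$ is $CL$-Lipschitz, vanishes on $F$, and is tangent on $A_1,\dots,A_{i-1}$. Put $Y=F\cup A_1\cup\dots\cup A_{i-1}$. Define $\nu=0$ on $Y$ and $\nu(p)=P_p^\perp V_{i-1}(p)$ on $A_i$.

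By Lemma A.3(b) and the vanishing of $V_{i-1}$ on $F$, the field $\nu$ is $CL$-Lipschitz on $Y\cup A_i$. In particular, $\|\nu(p)\|\le CL\operatorname{dist}(p,Y)\le CLd(p)$ for $p\in A_i$. Hence $|\langle\nu(p),p'-p\rangle|\le CL\|p'-p\|^2$. This is immediate for $p'\in Y$ and follows from Lemma A.3(a) for $p'\in A_i$.

The Whitney–Glaeser theorem gives $\chi_i$ with value $0$ and gradient $-\nu$ on $Y\cup A_i$. Then $V_i=V_{i-1}+\nabla\chi_i$ continues the induction. The field $V_N$ is tangent on $X$, so Lemma A.3(c) proves the claim for $\chi=\sum_i\chi_i(\cdot,0)$. ∎

The conclusion is unchanged when $\xi$ is multiplied by a positive constant. It therefore holds with a single $C$ for all rescaled losses
$$U(z)=\frac{f(y+\rho z)-c}{E}\qquad(y\in\mathbb R^d,\ c\in\mathbb R,\ \rho,E>0).\tag{1}$$

**Lemma A.5.** *For all $y\ne y'$ and $c\in\mathbb R$ there is $\Phi$ with $C$-Lipschitz gradient such that*
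$$\nabla\Phi(y)=\nabla\Phi(y')=0,\qquad\Phi(y')-\Phi(y)=\|y'-y\|^2,\qquad|\langle\nabla\Phi,\partial f\rangle|\le C|f-c|.$$

*Proof.* With $r=\|y'-y\|$, let $\Phi_0(x)=r^2\sin^2\big(\pi\langle x-y,y'-y\rangle/(2r^2)\big)$. Apply Lemma A.4 to $w=\nabla\Phi_0$ and take $\Phi=\Phi_0+\chi$. ∎

We next let the level vary. For $U$ as in (1), apply Lemma A.2 with $k=d+1$ to
$$\xi(z,u)=\frac{U(z)-u}{1+\rho\operatorname{Lip}(f)/E}.$$
For $p\in\mathbb R^{d+1}$, a unit vector $e\in\mathbb R^{d+1}$ and $D>0$, put
$$\beta_U(p,e,D)=\inf\big\{\|p'-p\|/D+\|P_{p'}^\perp e\|:\ p'\in X,\ d(p')\ge D\big\}.$$
This quantity is definable in all its variables and is $(1/D)$-Lipschitz in $p$.

**Lemma A.6.** *If $\beta_U((z_0,u),(w,\omega),D)<\beta$, there is $\Phi$ with $(C/D)$-Lipschitz gradient such that $\|\nabla\Phi(z_0)-w\|\le C\beta$ and*
$$|\langle\nabla\Phi(z),\partial U(z)\rangle-\omega|\le C\beta+\frac CD\big(\|z-z_0\|+|U(z)-u|\big).$$

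*Proof.* Let $e=(w,\omega)$, and let $p'\in M^j$ witness the hypothesis. The field $V(p)=(1-\|p-p'\|/D)_+P_{p'}e$ vanishes on $X^{j-1}$. For $i=j,\dots,k$ in turn, subtract from $V$ a Lipschitz extension of $P^\perp V|_{X^i}$, using Lemma A.3(b). The result is $(C/D)$-Lipschitz, is tangent on $X$, and still equals $P_{p'}e$ at $p'$.

Lemma A.3(c) now gives a $(C/D)$-Lipschitz field $(W,\Omega)$ on $\mathbb R^d\times\mathbb R$. Its value at $(z_0,u)$ is within $C\beta$ of $e$, and
$$|\langle W(z,u),\partial U(z)\rangle-\Omega(z,u)|\le(C/D)|U(z)-u|.$$
Apply Lemma A.4 to the function $U-u$ and the field $W(z_0,u)-W(\cdot,u)$. Then $\Phi(z)=\langle W(z_0,u),z\rangle+\chi(z)$ has the required properties. ∎

**Lemma A.7.** *Let $U_n$ be functions of the form (1), with pieces $A_{n,i}$. Suppose that each $\operatorname{dist}(\cdot,A_{n,i})$ converges pointwise in $[0,\infty]$. Then $\mathbb R^{d+1}$ is covered by sets $Z_1,\dots,Z_N$, depending only on these limits, with the following property. If $p,p_l\in Z_i$, $p_l\to p$ and $(p_l-p)/\|p_l-p\|\to e$, then $\beta_{U_n}(p,e,D)\to0$ for some $D>0$.*

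*Proof.* Let $Z_i$ consist of the points $p$ with $\operatorname{dist}(p,A_{n,i})\to0$ and $\lim_n\operatorname{dist}(p,X_n^{j(i)-1})>0$. Every $p\in\mathbb R^{d+1}$ satisfies the first condition for some $i$, and it satisfies the second for the least such $i$.

Choose $p'_n\in A_{n,i}$ converging to $p$, and $D>0$ with $d(p'_n)\ge D$ eventually. Lemma A.3(a) gives
$$\limsup_n\|P_{p'_n}^\perp(p_l-p)\|\le C\|p_l-p\|^2/D.$$
Divide by $\|p_l-p\|$ and let $l\to\infty$ to obtain $P_{p'_n}^\perp e\to0$. ∎

By Arzelà–Ascoli, every sequence $U_n$ has a subsequence satisfying the hypothesis of Lemma A.7.

## B Proof of Section 3

### B.1 A pathwise inequality

Put $h_t=aS_{t-1}^{-\alpha}$ and $\tau(s,t)=\sum_{s\le i<t}h_i$. The sequence $h_t$ is predictable and nonincreasing, and $h_t\ge t^{-\alpha}/C$. For both types of stepsize,
$$h_t/C\le\eta_t\le h_t,\qquad\sum_{t\ge s}(h_t-\eta_t)\|g_t\|\le Qh_s.\tag{2}$$
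Since $\delta$ is arbitrary, it suffices to prove Proposition 3.1 with $h_t$ in place of $\eta_t$.

The ratio $S_t/S_{t-1}$ is bounded, so comparison with an integral gives the deterministic bound
$$\sum_tS_{t-1}^{-\lambda}\|g_t\|^\gamma\le C_\lambda\qquad(\lambda>1).\tag{3}$$
Call $t$ *active* if $\|v_t\|\ge h_t$. We have $\|v_t\|^2\le Q^{2-\gamma}\mathbb E_t\|g_t\|^\gamma$ and $3\alpha>1$, so (3) implies
$$\mathbb E\sum_{t\text{ active}}h_t^5\le\mathbb E\sum_th_t^3\|v_t\|^2<\infty.\tag{4}$$

Let $\mathcal E$ be the event that $\|x_t\|\le R$ for all $t$ and $h_t\to0$. Define
$$\mathcal W(y,r,B)=\{x:\|x-y\|\le r,\ |f(x)-f(y)|\le B\}.$$
The test function in the next lemma may be chosen after the whole run has been observed.

**Lemma B.1.** *Almost surely on $\mathcal E$, the following holds for every sufficiently late active $s$. Write $h=h_s$ and $T=h\log^3(1/h)$. Let $t>s$ with $\tau=\tau(s,t)\le h^{-5}$, let $r,B,G\in[h^2,h^{-5}]$, and let $|\omega|\le h^{-5}$. Suppose that*

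- *$x_s,\dots,x_t\in\mathcal W(x_s,r,B)$;*
- *$\nabla\Phi$ is 1-Lipschitz, and $\|\nabla\Phi\|\le G$ within distance $2r$ of $x_s$;*
- *$\langle\nabla\Phi,\partial f\rangle\ge\omega$ on $\mathcal W(x_s,2r,2B)$.*

*Then $\Phi(x_t)-\Phi(x_s)\le(T-\omega)\tau+G\sqrt{T\tau}$.*

*Proof.* Let $\mu$ be the largest power of $2$ below $h^3$. Consider the tuples $(y,y',\bar r,\bar B,\bar G,\bar\omega)$ with all coordinates in $\mu\mathbb Z\cap[-\mu^{-2},\mu^{-2}]$, with $\bar r,\bar B,\bar G>0$, and with $\|y'-y\|\le\bar r$. Their number is polynomial in $1/h$.

Call a function admissible for a tuple if its gradient is 1-Lipschitz, has norm at most $\bar G$ within distance $\bar r$ of $y$, and has inner product at least $\bar\omega$ with $\partial f$ on $\mathcal W(y,\bar r,\bar B)$. Whenever admissible functions exist, fix in advance one such function $\Psi$ that maximizes $\Psi(y')-\Psi(y)$ to within $\mu$.

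For each $\Psi$, consider the martingale
$$M_t=\sum_{s\le i<t}h_i\langle\nabla\Psi(x_i),g_i-v_i\rangle\mathbf 1\{\|x_i-y\|\le\bar r\}.$$
For each dyadic $\bar\tau\in[h,2h^{-5}]$, the maximal Azuma–Hoeffding inequality gives
$$\mathbb P_s\Big(\max_{\tau(s,t)\le\bar\tau}|M_t|>\bar G\sqrt{h\bar\tau}\log(1/h)\Big)\le2e^{-\log^2(1/h)/(8Q^2)}.$$
For small $h$, the union of these events has conditional probability at most $h^5$. By (4), almost surely it occurs for only finitely many active $s$ with $h_s$ small.

Now let $s$ be a later active time and let $\Phi$ be given. Round $(x_s,x_t,\frac32r,\frac32B,G,\omega)$ to a tuple, rounding $G$ up and $\omega$ down. Then $\Phi$ is admissible, and the path lies in $\mathcal W(y,\bar r,\bar B)$. By the choice of $\Psi$, Taylor's formula and (2),
$$\begin{aligned}\Phi(x_t)-\Phi(x_s)&\le\Psi(x_t)-\Psi(x_s)+C(1+G)\mu\\&\le-(\omega-\mu)\tau+|M_t|+CGh+Ch\tau+C(1+G)\mu.\end{aligned}$$
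Since $\tau\ge h$ and $|M_t|\le CG\sqrt{h\tau}\log(1/h)$, the claim follows. ∎

**Lemma B.2.** *Let $s,t,\tau,T$ be as in Lemma B.1. If $B\ge T$ and $|f(x_i)-f(x_s)|\le B$ for $s\le i\le t$, then*
$$\max_{s\le i\le t}\|x_i-x_s\|\le C\sqrt{B\tau}.$$

*Proof.* We may assume $B\le C$, since $f$ is bounded on the ball. Let the maximum be $r$, attained at $i$. If $r<h^2$ there is nothing to prove. Otherwise take the function of Lemma A.5 for $(x_s,x_i,f(x_s))$, and apply Lemma B.1 to a constant multiple of it on $[s,i]$. This gives $r^2\le CB\tau+Cr\sqrt{T\tau}$. ∎

From now on we work on $\mathcal E$, outside a null set.

### B.2 Proof of Proposition 3.1(a)

Let $I_n=\{t:2^{-n-1}<h_t\le2^{-n+1}\}$ and $h=2^{-n}$. Consecutive blocks eventually overlap. By summing a geometric series, it suffices to show that for every $\delta\in(0,1)$ and all large $n$, the loss never rises by more than $h^{1-\delta}$ within $I_n$. Suppose that it does for infinitely many $n$.

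**Step 1: select a fastest rise.** At a late inactive time in $I_n$, Lemma A.1 and compactness place $f(x_t)$ within $Ch$ of one of finitely many critical values. One step changes $f$ by at most $Ch$. The rise therefore contains an interval of consecutive active times over which $f$ increases by at least $h^{1-\delta}/C$.

By (4), $I_n$ contains $o(h^{-5})$ active times. Thus every nontrivial subinterval of this interval has $h/2\le\tau\le h^{-4}$. Put $\kappa=\delta/10$, and choose a subinterval $[s,s']$ maximizing
$$\frac{f(x_{s'})-f(x_s)}{\tau(s,s')^\kappa}.$$
Let $E$ be its rise and $\tau$ its duration. Then $E\ge h^{1-\delta/2}/C$, so $h\log^3(1/h)=o(E)$.

**Step 2: rescale.** Put $\rho=\sqrt{E\tau}\in[h,Ch^{-2}]$ and
$$U_n(z)=\frac{f(x_s+\rho z)-f(x_s)}E,\qquad z_t=\frac{x_t-x_s}\rho,\qquad u_t=U_n(z_t),\qquad\sigma_t=\frac{\tau(s,t)}\tau.$$
Maximality gives
$$u_{t'}-u_t\le(\sigma_{t'}-\sigma_t)^\kappa\qquad(s\le t<t'\le s').\tag{5}$$
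In particular $0\le u_t\le1$. By Lemma B.2, the linearly interpolated paths $\sigma_t\mapsto z_t$ are uniformly $\frac12$-Hölder. Along a subsequence they converge uniformly to a path $Y$.

For $u\in(0,1)$, let $t(u)$ be the last time in $[s,s']$ with $u_t\le u$. Then $u_{t(u)}\to u$. By Helly's theorem, we may assume that $\sigma_{t(u)}$ converges pointwise to a nondecreasing function $\sigma(u)$. Put $z(u)=Y(\sigma(u))$.

Fix $u<u'$, and write $\Delta u,\Delta\sigma,\Delta z$ for the increments between these levels. By (5), $\Delta\sigma>0$. For $t(u)\le t\le t(u')$, the definition of $t(u)$, inequality (5) and Lemma B.2 give
$$|u_t-u|\le(\Delta\sigma)^\kappa+o(1),\qquad\|z_t-z(u)\|^2\le C(\Delta\sigma)^{1+\kappa}+o(1).\tag{6}$$

**Step 3: choose a level.** Pass to a subsequence to which Lemma A.7 applies. The sets $J_i=\{u:(z(u),u)\in Z_i\}$ cover $(0,1)$. Each has only countably many points that are isolated from the right, and $\sigma$ has a finite derivative almost everywhere.

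We can therefore choose $i$, a point $u\in J_i$ where $\sigma$ is differentiable, and a sequence $u'\downarrow u$ in $J_i$. Along it, $\Delta\sigma=O(\Delta u)$ and $\Delta z\to0$. We may assume that
$$\frac{(\Delta z,\Delta u)}{\|(\Delta z,\Delta u)\|}\to(w,\omega),\qquad\omega\ge0.$$
Lemmas A.6 and A.7 give functions $\Phi_n$ with uniformly Lipschitz gradients such that $\nabla\Phi_n(z(u))\to w$ and
$$\langle\nabla\Phi_n(z),\partial U_n(z)\rangle\ge\omega-C\big(\|z-z(u)\|+|U_n(z)-u|\big)-o(1).$$

Fix $u'$. Apply Lemma B.1 on $[t(u),t(u')]$ to a constant multiple of $\rho^2\Phi_n((x-x_s)/\rho)$, with the window given by (6) and $G=C\rho$. After division by $\rho^2=E\tau$, the error terms are $O(\sqrt{T/E})\to0$. Thus
$$\Phi_n(z_{t(u')})-\Phi_n(z_{t(u)})\le-\omega\Delta\sigma+C(\Delta\sigma)^{1+\kappa}+o(1).$$
The left side is at least $\langle w,\Delta z\rangle-C\|\Delta z\|^2-o(1)$. Using (6) again, we obtain
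$$\langle w,\Delta z\rangle+\omega\Delta\sigma\le C(\Delta\sigma)^{1+\kappa},\tag{7}$$
with $C$ independent of $u'$.

**Step 4: conclude.** Let $u'\downarrow u$. Eventually $\langle w,\Delta z\rangle\ge0$, whether or not $w=0$. Hence (7) forces $\omega=0$, and so $\|w\|=1$. Then eventually
$$\Delta u\le\|(\Delta z,\Delta u)\|\le2\langle w,\Delta z\rangle\le C(\Delta\sigma)^{1+\kappa}=O\big((\Delta u)^{1+\kappa}\big),$$
which is impossible. ∎

### B.3 Proof of Proposition 3.1(b) and (c)

Fix a rational $\delta\in(0,\frac1{10})$. We prove (b) with $4\delta$ in place of $\delta$.

**Step 1: a test function at each level.** Let $U_E=(f-f_\infty)/E$, and let $e=(0,1)\in\mathbb R^d\times\mathbb R$. Consider the definable function
$$\psi(c)=\sup_{\|y\|\le R}\ \inf_{c/2\le E\le c}\ \inf_{D\ge c^\delta}\beta_{U_E}\big((y,c/E),e,D\big).$$
We claim that $\psi(c)\to0$ as $c\downarrow0$. By the monotonicity theorem for definable functions, the distances in Lemma A.7 converge as $E\downarrow0$. So the same sets $Z_i$ serve for every sequence $E_n\to0$.

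Take any positive $\hat c_n\to0$ and any $y_n\to y$. Some $Z_i$ contains a point $(y,u)$, with $1<u<2$, that is a limit of points $(y,u')\in Z_i$ with $u'>u$. For $E_n=\hat c_n/u$, Lemma A.7 gives $\beta_{U_{E_n}}((y_n,u),e,D)\to0$ for a fixed $D>0$. The claim follows by compactness of the ball.

By polynomial boundedness, $\psi(c)<c^\kappa$ for some $\kappa\in(0,\frac12)$ and all small $c$. Suppose that $\|y\|\le R$ and that $c=f(y)-f_\infty>0$ is small. Lemma A.6 then gives $\Phi$ with
$$\operatorname{Lip}(\nabla\Phi)\le Cc^{-\delta},\qquad\|\nabla\Phi(y)\|\le Cc^\kappa,\qquad\langle\nabla\Phi,\partial f\rangle\ge\frac c4\ \text{ on }\mathcal W(y,c^{2\delta},4c^{1+2\delta}).\tag{8}$$

**Step 2: one descent.** Let $s$ be a late time with $c=c_s>h_s^{1-4\delta}$. It is active by Lemma A.1. Put
$$B=c^{1+2\delta}\ge h_s^{1-2\delta},\qquad\tau_0=c^{\kappa-2}B.$$
Let $t>s$ be the first time at which $c_t\le c-B$ or $\tau(s,t)\ge\tau_0$, and write $\tau=\tau(s,t)\le2\tau_0$.

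By part (a), $|c_i-c|\le2B$ on $[s,t]$. By Lemma B.2, the path stays within $r=C\sqrt{B\tau}=o(c^{2\delta})$ of $x_s$. Take $\Phi$ from (8) with $y=x_s$. Within distance $2r$ of $x_s$, its gradient has norm at most $G=C(c^\kappa+c^{-\delta}r)$. Lemma B.1, applied to $c^\delta\Phi/C$, gives
$$\frac{c\tau}4\le Gr+Cc^{-\delta}T\tau+G\sqrt{T\tau}\le Cc^\kappa\sqrt{B\tau}+Cc^{1+\delta}\tau.$$
Hence $\tau\le Cc^\kappa\tau_0<\tau_0$. It follows that
$$c_t\le c-B,\qquad\sum_{s\le i<t}h_i|c_i|\le2c\tau_0=2c^{\kappa-1}B.\tag{9}$$

**Step 3: sum over descents.** When a descent ends, start the next one at the first time $s$, at or after its end, with $c_s>h_s^{1-4\delta}$. Let $c^{(n)}$ and $B^{(n)}$ be the parameters of the $n$th descent. Part (a) and (9) give $0<c^{(n+1)}\le c^{(n)}-B^{(n)}/2$. If there are infinitely many descents, then
$$\sum_n(c^{(n)})^{\kappa-1}B^{(n)}\le2\int_0^{c^{(1)}}u^{\kappa-1}\,du<\infty.$$
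At every late time outside the descents, $-h_t^{1-\delta}\le c_t\le h_t^{1-4\delta}$. This proves (b).

For (c), let $\delta\in(0,1)$ and $s=\lceil t/2\rceil$. The lower bound on $c_t$ follows from (a). If $c_t>2h_s^{1-\delta}$, then (a) gives $c_i\ge c_t/2>h_i^{1-\delta}$ throughout $[s,t]$. By (b), $c_t\,\tau(s,t)=o(1)$ along such $t$. Finally, $\tau(s,t)\ge t^{1-\alpha}/C$. ∎

### B.4 Proof of Theorem 3.2

The hypothesis implies $q\le1$ and $\alpha>\frac12$. By (3), $\sum_th_t^2\|g_t\|^2\le C$. Hence $\sum_th_t\langle w_t,g_t-v_t\rangle$ converges almost surely for each bounded predictable sequence $w_t$. By (3) and Assumption 2.3, almost surely
$$\sum_tS_{t-1}^{-\lambda}\|v_t\|^q<\infty\qquad\text{for all }\lambda>1.\tag{10}$$

If $S_t$ is bounded, (10) gives $\sum_t\|v_t\|<\infty$. Together with (2) and martingale convergence, this shows that $x_t$ converges. The limit is critical because $v_t\to0$. It remains to work on $\mathcal E$.

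**Limit points are critical.** Suppose that a limit point $\bar x$ is not critical. Then some vector $w$ satisfies $\langle w,\partial f\rangle\ge1$ near $\bar x$. Take times $s\to\infty$ with $x_s\to\bar x$; they are eventually active. Let $t$ be the first time with $\tau(s,t)\ge1$. Since $f(x_i)$ converges, Lemma B.2 gives $\max_{s\le i\le t}\|x_i-x_s\|\to0$. But (2) and martingale convergence then give $\langle w,x_t-x_s\rangle\le-1+o(1)$, a contradiction. In particular, $f_\infty$ belongs to the finite set of critical values.

**The series $\sum_th_t|c_t|$ converges.** By Proposition 3.1(b), only the times with $|c_t|\le h_t^{1-\delta}$ need attention. At such late times, Lemma A.1 gives
$$h_t|c_t|=h_t|c_t|^{\theta q}|c_t|^{1-\theta q}\le C\|v_t\|^qh_t^{1+(1-\delta)(1-\theta q)}.$$
Since $\theta<1$ and $q>0$, for small $\delta$ we have
$$\alpha\big[1+(1-\delta)(1-\theta q)\big]>\alpha(2-q)\ge1.$$
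So (10) applies.

**The limit point is unique.** For each critical value $c$ and each pair of distinct rational points $y,y'$, fix the function $\Phi$ of Lemma A.5. This is a countable deterministic family. For each member,
$$\begin{aligned}\Phi(x_{t+1})-\Phi(x_t)={}&-h_t\langle\nabla\Phi(x_t),v_t\rangle-h_t\langle\nabla\Phi(x_t),g_t-v_t\rangle\\&+O\big((h_t-\eta_t)\|g_t\|+h_t^2\|g_t\|^2\big).\end{aligned}$$
The second terms form a convergent series, as we see by taking $w_t=\nabla\Phi(x_t)\mathbf 1\{\|x_t\|\le R\}$. The error terms are summable. When $c=f_\infty$, the first term is $O(h_t|c_t|)$, so $\Phi(x_t)$ converges.

Suppose that $\bar x\ne\bar x'$ are limit points, and choose rational $y,y'$ close to them. Then
$$\Phi(\bar x')-\Phi(\bar x)\ge\|y'-y\|^2-C\|\bar x-y\|^2-C\|\bar x'-y'\|^2>0.$$
This contradicts the convergence of $\Phi(x_t)$. ∎

### B.5 Proof of Theorem 3.3

The run consists of cycles. In each cycle, a short burst of noise switches the local shape of the loss, and a long period of small gradients then moves one coordinate.

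**Normalization.** Given an example for parameters $(1,b_0)$, put $\mu=(b/b_0)^{1/\gamma}$ and $\rho=a\mu^{1-\alpha\gamma}$. The iterates $\rho x_t$, gradients $\mu g_t$ and loss $\mu\rho f(\cdot/\rho)$ form an example for $(a,b)$. We may therefore take $a=1$ and $b$ as large as we wish.

**The loss.** Let $H=0$ on $(-\infty,1]$, $H(s)=3(s-1)^2-2(s-1)^3$ on $[1,2]$, and $H=1$ on $[2,\infty)$. Fix a large integer $m\ge7$ and put $\lambda=20m^2$. Use coordinates
$$x=(p,z,y_+,y_-,y_0)\in\mathbb R\times\mathbb R\times\mathbb R^2\times\mathbb R^2\times\mathbb R,\qquad s_i=\|y_i\|^2/z^m.$$
Set $f=0$ for $z\le0$. For $z>0$, set
$$f=z^m\big[-1+(4+p)H(s_+)+(4-p)H(s_-)\big]+\lambda z^{m-2}\sum_i\|y_i\|^2.$$
The derivatives of $H(s_i)$ vanish unless $\|y_i\|^2\le2z^m$. It follows that $\nabla f$ is continuous and locally Lipschitz, including at $z=0$. Multiply $f$ by $1-H(\|x\|^2/4)$. This makes it compactly supported and changes nothing along the run below.

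Each cycle selects a sign $\pm$. Write $s=s_\pm$ and $A=4\pm p$. We will have $|p|\le1$, $s\le4$, the other two $s_i$ at most $1$, and $z$ small. In this region,
$$\partial_pf=\pm z^mH(s),\qquad\partial_zf=mz^{m-1}\big[-1+A(H(s)-sH'(s))+o(1)\big],\qquad\nabla_{y_i}f=2F_iy_i.\tag{11}$$
Here $F_i=\lambda z^{m-2}+AH'(s)$ for the selected index, and $F_i=\lambda z^{m-2}$ otherwise. The bracket has absolute value at most $17$.

**One cycle.** Define $\ell(S)=S^{-\alpha/(m-3)}$. A cycle starts from a state satisfying
$$\ell(S)\le z\le2\ell(S),\qquad0<s_i\le1,\qquad|p|\le\tfrac34.\tag{12}$$
Initially, take $p=0$, $z=\ell(b)$, all $s_i=1$, and $y_0>0$.

Within a cycle, let $S$, $\ell$ and $z_0$ denote the starting values, and let $\eta=S^{-\alpha}=\ell^{m-3}$. Asymptotic notation refers to $\ell\to0$ with $m$ fixed. Since $\ell\le\ell(b)$, it applies to all cycles once $b$ is large. We estimate under the provisional bounds $S_t\le2S$, $\ell/2\le z\le3\ell$ and $|p|\le1$. The estimates will show that these bounds are never reached.

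Consider a step of size $h=O(\ell)$, and call $hz^{m-2}$ its *duration*. By (11), $|\Delta\log z|\le18mhz^{m-2}$. If the step has no noise in $y_i$, then $\Delta\log s_i=2\log(1-2hF_i)-m\Delta\log z$, and so
$$-5hF_i\le\Delta\log s_i\le-3hF_i.\tag{13}$$
In particular, the unselected $s_i$ stay at most $1$. The cycle has three phases.

*Phase 1.* Until $s\ge3$, return $\nabla f+n$ or $\nabla f-n$ with equal probability. Here $n$ is a unit vector in the selected plane, orthogonal to $y_\pm$. Both outcomes give the same $\|g_t\|\le2$ and the same update
$$\|y_\pm\|^2\ \longmapsto\ (1-2\eta_tF_\pm)^2\|y_\pm\|^2+\eta_t^2.$$
Since $\eta\ell^m=\ell^3\eta^2$, the increment is $(1+o(1))\eta_t^2=o(\ell^m)$. The phase therefore ends after $O(\ell^m/\eta^2)=O(\ell^3/\eta)$ steps, with $s=3+o(1)$ and $z=(1+o(1))z_0$. It adds $O(\ell^3S)$ to the accumulator.

*Phase 2.* Return exact gradients until $s\le1$. By (13), the total duration is at most $1/\lambda$. So $\log z$ varies by at most $18m/\lambda<1/7$.

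While $s\ge2$ we have $F_\pm=\lambda z^{m-2}$, so (13) shows that this part has duration at least $\log(3/2)/(5\lambda)$. During it, $H=1$ and $\partial_zf\ge z^{m-1}$. Thus $\log z$ falls by at least a positive constant, and $p$ moves by at least $\ell^2/C$.

The part with $1<s<2$ has duration $o(1)$. Indeed, fix a small $\beta>0$. By (13), the duration spent within $\beta$ of $\{1,2\}$ is $O(\beta)+o(1)$. On $[1+\beta,2-\beta]$, $F_\pm$ is bounded below, so the duration there is $O_\beta(\ell^{m-2})$. The phase therefore ends with $z\le(1-c)z_0$ for a constant $c>0$.

*Phase 3.* Return exact gradients until $z$ is at least the current value of $\ell(S_t)$. This may take no steps. Here $p$ is constant and $\partial_zf\le-z^{m-1}$, so the duration is $O(1)$.

Over the whole cycle, $p$ moves monotonically in the direction $\mp$, by an amount between $\ell^2/C$ and $C\ell^2$. In Phases 2 and 3, the $y_i$ shrink radially, and
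$$\sum h=O(\ell^{2-m}),\qquad\sum h\|\nabla f\|=O(\ell),\qquad\|\nabla f\|=O(\ell^{m/2}).\tag{14}$$

**Growth of the accumulator.** We show that Phases 2 and 3 also add $O(\ell^3S)$ to the accumulator when $m$ is large.

In case (a), $h=\eta_t$ is comparable to $\eta$. If $\gamma\le1$, Hölder's inequality and (14) give
$$\sum\|g_t\|^\gamma\le C\Big(\frac{\ell^{2-m}}\eta\Big)^{1-\gamma}\Big(\frac\ell\eta\Big)^\gamma\le C\ell^{-1}S^{\alpha(2-\gamma)}.$$
This is $O(\ell^3S)$ once $4\alpha/(m-3)\le1-\alpha(2-\gamma)$. If $\gamma>1$, the sum is at most $C\ell^{1+(\gamma-1)m/2}/\eta$, which is $O(\ell^3S)$ once $m\ge4/(\gamma-1)$.

In case (b), modify Phases 2 and 3 as follows. With $\pi=\max(\|\nabla f\|,\ell^{m-4})$, return $\nabla f/\pi$ with probability $\pi$, and $0$ otherwise. This oracle is unbiased and bounded by $1$. Zero responses change nothing, and each wait for a nonzero response is almost surely finite. Nonzero responses are gradient steps of size $h=\eta_t/\pi=O(\ell)$, so the analysis of the phases still applies. By (14), their number is
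$$\sum\frac{h\pi}{\eta_t}\le\frac C\eta\big(\ell+\ell^{m-4}\ell^{2-m}\big)\le C\ell^{-2}S^\alpha.$$
This is $O(\ell^3S)$ once $5\alpha/(m-3)\le1-\alpha$.

**Repeating the cycle.** The provisional bounds are therefore never reached, and the scale at the end of the cycle is $\ell'=(1-O(\ell^3))\ell$. If Phase 3 is empty, then $\ell'\le z\le2(1-c)\ell\le2\ell'$. Otherwise $\ell'\le z\le(1+o(1))\ell\le2\ell'$.

Select $+$ until a cycle ends with $p\le-\frac12$, then select $-$ until one ends with $p\ge\frac12$, and repeat. Then (12) holds at the start of every cycle, so the run is bounded.

Let $\ell_j$ be the scale of the $j$th cycle. If $\sum_j\ell_j^2$ were finite, the bound $\Delta S/S=O(\ell_j^3)$ would keep $S_t$ bounded. Then $\ell_j$ would be bounded below, a contradiction. Hence $\sum_j\ell_j^2=\infty$, and $p$ crosses $[-\frac12,\frac12]$ infinitely often.

**The finite sum in case (a).** The quantities $p,z,\|y_\pm\|,y_0$ and $S_t$ do not depend on the random signs, and $y_0$ decreases strictly at every step. The finitely many points reachable at time $t$ therefore lie in a hyperplane $\{y_0=\text{const}\}$, and these hyperplanes have pairwise disjoint slab neighborhoods.

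Around each point reachable in a Phase 1, choose a small ball inside its slab. Choose the balls to have disjoint closures containing no other reachable point. In each ball place a smooth bump with Lipschitz constant at most $C$ and gradient $n$ at the center. The sum $\varphi$ of these bumps is Lipschitz and is smooth near every reachable point. Sampling $f+\varphi$ and $f-\varphi$ with equal probability produces exactly the oracle above. ∎
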